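# Legendre–Hadamard and Jacobi Conditions for Local Minima in Multidimensional Control Problems with Mixed Control-State Restrictions

Claude

*Autonomous unpublished manuscript*

Pickenhain's criterion for weak local minimality in multidimensional control problems requires linearly independent active gradients and a solution of a matrix inequality of Riccati type. For Dirichlet problems with $C^{1,1}$ data, a continuous reference control and continuous multipliers, we replace both requirements by a Legendre–Hadamard condition and positivity of a second variation on the critical cone. These conditions follow from Pickenhain's, and they hold in an example where no Hamilton–Jacobi function exists. They yield quadratic growth of an augmented Lagrangian. For $C^2$ data they are also necessary for this growth, provided that at each point at most one active restriction has a zero multiplier. On Lipschitz domains, the growth extends to control variations of a prescribed bounded size if and only if a constrained quasiconvexity inequality holds.

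Key words: *Sufficient optimality conditions, multidimensional control problems, Legendre–Hadamard condition, augmented Lagrangian, quasiconvexity*

AMS subject classification: 49K20, 49K10, 49K40

## 1. Introduction

Let $\Omega\subset\mathbb R^m$, $m>1$, be a bounded domain and $\varphi\in W^{1,\infty}(\Omega,\mathbb R^n)$. Problem (P) is to

$$\text{minimize}\quad J(x,u)=\int_\Omega r(t,x,u)\,dt \tag{1}$$

over bounded pairs $w=(x,u)\in H^1(\Omega,\mathbb R^n)\times L^\infty(\Omega,\mathbb R^d)$ which satisfy the *state equation*, the *mixed restrictions* and the *boundary condition*

$$\nabla x=g(t,x,u)\quad\text{a.e. on }\Omega, \tag{2}$$

$$f_i(t,x,u)\ge0\quad\text{a.e. on }\Omega\qquad(i=1,\dots,l), \tag{3}$$

$$x-\varphi\in H^1_0(\Omega,\mathbb R^n). \tag{4}$$

The functions $r$, $g$ (with values in $\mathbb R^{n\times m}$) and $f=(f_1,\dots,f_l)$ are continuous on $\bar\Omega\times\mathbb R^n\times\mathbb R^d$. Pairs satisfying (2)–(4) are *admissible*. An admissible pair is a *weak local minimum* if it minimizes $J$ among the admissible pairs in an $L^\infty$-neighbourhood.

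Pickenhain [18, Theorem 2] obtained a sufficient condition for such a minimum from Klötzler's duality [12], continuing joint work with Tammer [19]. She assumes the linear independence constraint qualification (LICQ) and a matrix inequality of Riccati type, which produces a quadratic solution of the Hamilton–Jacobi inequality.

For $m=1$, the Riccati approach was developed by Zeidan [23] and by Maurer and Pickenhain [16], and Osmolovskii [17] gave sufficient conditions on the critical cone. For multiple integrals without restrictions, weak minima go back to Van Hove [22] and Hestenes [8]. Strong minima were treated by Grabovsky and Mengesha [6, 7]; see also [3, 4]. Bedford [1] allowed manifold constraints on the state, and Koumatos and Vikelis [15] allowed linear differential constraints of constant rank. Bevan, Kružík and Valdman [2] studied global minima of certain incompressible problems. We know of no corresponding theory for (P) with $m>1$. There the system (2) is overdetermined, and in general a solution of the linearized system cannot be corrected to an admissible pair.

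We consider a continuous reference pair with continuous multipliers and $C^{1,1}$ data. We call the pair *stable* if an augmented Lagrangian grows quadratically around it. This implies local minimality with quadratic growth.

- Theorem 1 derives stability from a Legendre–Hadamard condition and a Jacobi condition on the critical cone. It needs neither a constraint qualification nor a Riccati inequality. It contains [18, Theorem 2] (Assertion 4) and is strictly more general (Example 1).
- Theorem 2 shows, for $C^2$ data and under a nondegeneracy assumption, that the two conditions are necessary for stability. Without that assumption, it characterizes the pairs which remain stable under small changes of the multipliers and the restrictions.
- Theorem 3 gives, on Lipschitz domains, the exact additional condition for stability against control variations of a prescribed size.

The necessity statements concern stability, not bare minimality. In contrast to [7], we treat neither unbounded variations nor free boundary values.

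## 2. An augmented dual problem to (P)

Fix an admissible pair $w^0=(x^0,u^0)$ which is continuous on $\bar\Omega$. Throughout we assume:

**(A)** For some $\varepsilon_0>0$, the functions $r,g,f$ are differentiable in $w$ on the tube $\{(t,w):t\in\bar\Omega,\ |w-w^0(t)|\le\varepsilon_0\}$. Their derivatives are continuous there, and Lipschitz in $w$ uniformly in $t$.

Let $H(t,w,p)=-r+p\cdot g$ and $\ell(t,w)=-H(t,w,p(t))-\lambda(t)\cdot f(t,w)$. We fix a *multiplier*, that is, functions $p\in C(\bar\Omega,\mathbb R^{n\times m})$ and $\lambda\in C(\bar\Omega,\mathbb R^l)$ with

$$\operatorname{div}p=\ell_x,\qquad \ell_u=0,\qquad \lambda_i\ge0,\qquad \lambda_if_i=0 \tag{5}$$

along $w^0$. The first equation is meant in distributions. Derivatives written without arguments are evaluated along $w^0$. Put

$$I^0(t)=\{i:f_i(t,w^0(t))=0\},\qquad I^+(t)=\{i:\lambda_i(t)>0\}.$$

For $z=(y,v)\in\mathbb R^n\times\mathbb R^d$ define

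$$\Lambda(t,z)=\ell(t,w^0+z)-\ell(t,w^0)-\ell_x\cdot y,$$

$$G(t,z)=g(t,w^0+z)-g(t,w^0),\qquad F_i(t,z)=f_i(t,w^0+z).$$

We write $G'z=g_xy+g_uv$ and $F_i'z=f_{i,x}y+f_{i,u}v$. By (A) and continuity, on bounded sets of $z$,

$$|\Lambda(t,z)|\le C|z|^2,\qquad |G(t,z)|+|F(t,z)-F(t,0)|\le C|z|. \tag{6}$$

The $L^2$-norm is denoted by $\|\cdot\|$. On $X=H_0^1(\Omega,\mathbb R^n)\times L^2(\Omega,\mathbb R^d)$ put $\gamma(z)=\|\nabla y\|^2+\|v\|^2$, and let

$$\mathcal U(\varepsilon,R)=\{z\in X:\|y\|_\infty\le\varepsilon,\ \|v\|_\infty\le R\}.$$

In place of a Hamilton–Jacobi function we use the augmented Lagrangian (cf. [20])

$$A_c(w)=\int_\Omega\Big\{r+p\cdot(\nabla x-g)+c|\nabla x-g|^2+\sum_i\min_{b\le f_i}(cb^2-\lambda_ib)\Big\}dt,\qquad c>0 .$$

The associated local dual problem is to maximize $\inf\{A_c(w^0+z):z\in\mathcal U(\varepsilon,R)\}$ over $p,\lambda,c$.

For scalars $\lambda\ge0$ and $s$, set

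$$\pi_c(\lambda,s)=\min_{\sigma\ge0}\{\lambda\sigma+c(s-\sigma)^2\}=cs^2-\frac{(2cs-\lambda)_+^2}{4c}.$$

This function is nondecreasing in $c$. With $s_-=\max\{-s,0\}$ it satisfies

$$\pi_c(\lambda,s)\ge\max\Big\{cs_-^2,\ \lambda s-\frac{\lambda^2}{4c}\Big\},\qquad \pi_c(\lambda,s)\le\lambda s\quad\text{if }s\ge0, \tag{7}$$

$$\pi_c(\lambda,s')\le\pi_{2c}(\lambda,s)+2c(s-s')^2 . \tag{8}$$

Put $\Pi_c(t,z)=\sum_i\pi_c(\lambda_i(t),F_i(t,z))$. Then $\Pi_c(t,0)=0$, and $0\le\Pi_c(t,z)\le Cc|z|^2$ on bounded sets.

**Assertion 1.** *For admissible $w$, the weak duality relation $A_c(w)\le J(w)$ holds. For all bounded $z\in X$,*

$$A_c(w^0+z)-J(w^0)=\Psi_c(z):=\int_\Omega\big\{\Lambda(t,z)+c|\nabla y-G(t,z)|^2+\Pi_c(t,z)\big\}dt .$$

**Proof.** For the first claim take $b=0$. For the second, the minimum in $A_c$ equals $\pi_c(\lambda_i,f_i)-\lambda_if_i$. Moreover, (5) gives $\int p\cdot\nabla y=-\int\ell_x\cdot y$ and $J(w^0)=\int\{\ell(t,w^0)+p\cdot\nabla x^0\}$ ∎

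**Definition 1.** The pair $w^0$ is *$R$-stable* (for the given multiplier) if there are $c,\kappa,\varepsilon>0$ with

$$\Psi_c(z)\ge\kappa\gamma(z)\qquad\text{for all }z\in\mathcal U(\varepsilon,R). \tag{9}$$

It is *weakly stable* if it is $R$-stable for some $R>0$.

This is Hestenes' augmentability [9] with quadratic growth. By Assertion 1, it closes the local duality gap and gives

$$J(w)\ge J(w^0)+\kappa\big(\|\nabla x-\nabla x^0\|^2+\|u-u^0\|^2\big) \tag{10}$$

for all admissible $w\in w^0+\mathcal U(\varepsilon,R)$.

Let $K_0=(0,1)^m$. Stability passes to problems with frozen coefficients.

**Assertion 2.** *Assume (9). For all $t_0\in\bar\Omega$, $\psi\in H^1_0(K_0,\mathbb R^n)$ and measurable $v$ with $|v|\le R$,*

$$\int_{K_0}\big\{\Lambda(t_0,0,v)+c|\nabla\psi-G(t_0,0,v)|^2+\Pi_c(t_0,0,v)\big\}\ge\kappa\int_{K_0}|v|^2 . \tag{11}$$

**Proof.** Let $t_0\in\Omega$ and $\psi\in C_c^\infty(K_0)$. Insert $\big(\rho\psi((t-t_0)/\rho),\,v((t-t_0)/\rho)\big)$, extended by zero, into (9). Divide by $\rho^m$ and let $\rho\to0$. The general case follows by density in $\psi$ and continuity in $t_0$ ∎

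## 3. On stable local minima

### 3.1. Sufficient conditions for weak local minima

A *lower form* is a function $q(t,z)$, continuous in $t$ and quadratic in $z$, such that

$$\Lambda(t,z)\ge q(t,z)-o(|z|^2)\qquad\text{uniformly in }t\in\bar\Omega .$$

It is *exact* if $\Lambda=q+o(|z|^2)$ uniformly in $t$. If the data have jointly continuous second derivatives in $w$ on the tube, then $q=\frac12z^\top\ell_{ww}z$ is exact.

Define the subspace and the critical cone

$$\mathcal C^+=\{z\in X:\nabla y=G'z,\ \ \lambda_iF_i'z=0\ \text{ a.e. for all }i\},$$

$$\mathcal C=\{z\in\mathcal C^+:F_i'(t)z(t)\ge0\ \text{ for a.e. }t\text{ and all }i\in I^0(t)\}.$$

We shall use the following conditions.

**(LH)** For every $t\in\bar\Omega$ we have $q(t,0,v)>0$ whenever $v\ne0$, $\operatorname{rank}(g_u(t)v)\le1$, and $f_{i,u}(t)v=0$ for all $i\in I^+(t)$.

**(JC)** $\int_\Omega q(t,z)\,dt>0$ for all $z\in\mathcal C\setminus\{0\}$.

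**(JC⁺)** $\int_\Omega q(t,z)\,dt>0$ for all $z\in\mathcal C^+\setminus\{0\}$.

The next assertion is a variant of the arguments of Van Hove [22] and Tartar [21]. It applies to approximate solutions of the linearized constraints, so no closed range property is needed.

**Assertion 3.** *Under (LH) there is $\kappa>0$ with the following property. If $(y_k,v_k)$ is bounded in $X$, and $y_k$, $\nabla y_k-g_uv_k$ and all $\lambda_if_{i,u}v_k$ tend to zero in $L^2$, then*

$$\int_\Omega q(t,0,v_k)\,dt\ge\kappa\|v_k\|^2-o(1).$$

**Proof.** Put $q_c(t,v)=q(t,0,v)+c\sum_i\lambda_i(t)^2(f_{i,u}(t)v)^2$ and fix $t_0\in\bar\Omega$. There are $c,\kappa>0$ such that

$$q_c(t_0,v)+c|A-g_u(t_0)v|^2\ge3\kappa|v|^2\qquad\text{for all }v\text{ and all }A\text{ of rank}\le1 .$$

Otherwise, unit vectors violating this with $c=k$ and $\kappa=1/k$ would accumulate at a vector violating (LH). The case $A=0$ shows that

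$$N(A)=\min_v\big\{q_c(t_0,v)+c|A-g_u(t_0)v|^2-2\kappa|v|^2\big\}$$

is a well-defined quadratic form. It is nonnegative on matrices of rank at most one. By Plancherel's theorem, $\int N(\nabla\psi)\ge0$ for all $\psi\in H_0^1$. Taking $A=g_u(t_0)v$ and using continuity, we obtain

$$q_c(t,v)\ge N(g_u(t)v)+\kappa|v|^2\qquad\text{for all }v\text{ and all }t\text{ near }t_0. \tag{12}$$

Cover $\bar\Omega$ by finitely many such neighbourhoods, with forms $N_j$ and common constants $c,\kappa$. Choose subordinate smooth functions $\chi_j$ with $\sum\chi_j^2=1$ on $\bar\Omega$. Then

$$\int q_c(t,v_k)\ge\sum_j\int N_j(\chi_jg_uv_k)+\kappa\|v_k\|^2 .$$

The left side equals $\int q(t,0,v_k)+o(1)$. Since $\chi_jg_uv_k-\nabla(\chi_jy_k)\to0$ in $L^2$, the sum on the right is at least $-o(1)$ ∎

**Definition 2.** Let $\mu,b\in C(\bar\Omega,\mathbb R^l)$ satisfy, for all $i$,

$$\mu_i\ge0,\qquad |\mu_i-\lambda_i|\le\delta,\qquad 0\le b_i\le\delta,\qquad \mu_i\,(F_i(\cdot,0)+b_i)=0 .$$

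The corresponding *$\delta$-modification* of (P) has the integrand $r+(\mu-\lambda)\cdot f$, the restrictions $f+b\ge0$ and the multiplier $(p,\mu)$.

In a modification, $w^0$ remains admissible and (5) remains true. The functions $\Lambda$ and $G$ are unchanged.

**Theorem 1.** *Let $w^0$ be a continuous admissible pair satisfying (A), with a continuous multiplier $(p,\lambda)$. Let $q$ be a lower form satisfying (LH).*

*(a) If (JC) holds, then $w^0$ is weakly stable. In particular, it is a strict weak local minimum of (P) with the growth (10).*

*(b) If (JC⁺) holds, then for some $\delta>0$ the pair $w^0$ is weakly stable in all $\delta$-modifications, with common constants $c,\kappa,\varepsilon,R$.*

**Proof.** (a) We argue indirectly, in the manner of [8]. If the claim fails, there are $z_k\in\mathcal U(1/k,1/k)$ with

$$\Psi_k(z_k)<s_k^2/k,\qquad s_k^2=\gamma(z_k)>0 .$$

Along a subsequence, $\bar z_k=z_k/s_k=(\bar y_k,\bar v_k)$ converges weakly in $X$ to some $\bar z=(\bar y,\bar v)$, and $\bar y_k\to\bar y$ in $L^2$. By (6) and Poincaré's inequality,

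$$k\|\nabla y_k-G(\cdot,z_k)\|^2+\int\Pi_k(t,z_k)\le Cs_k^2 . \tag{13}$$

Since $\|z_k\|_\infty\to0$, it follows that $\nabla\bar y_k-G'\bar z_k\to0$ in $L^2$.

On the set $\{\lambda_i\ge\tau\}$, with $\tau>0$, we have $F_i(t,z_k)=F_i'z_k+O(|z_k|^2)$, which tends to zero uniformly. Thus, for fixed $c$ and large $k$, we have $\pi_k(\lambda_i,F_i)\ge\pi_c(\lambda_i,F_i)=cF_i^2$ on this set. By (13),

$$\limsup_k\int_{\{\lambda_i\ge\tau\}}(F_i'\bar z_k)^2\le C/c .$$

As $c$ and $\tau$ are arbitrary and $\bar z_k$ is bounded in $L^2$, we obtain $\lambda_iF_i'\bar z_k\to0$ in $L^2(\Omega)$. Hence $\bar z\in\mathcal C^+$.

On the set $\{t:i\in I^0(t)\}$, the estimates (7) and (13) give $(F_i'\bar z_k)_-\to0$ in $L^2$. By weak lower semicontinuity, $\bar z\in\mathcal C$.

The penalty terms are nonnegative, so $\limsup\int q(t,\bar z_k)\le0$. On the other hand,

$$\int q(t,\bar z_k)=\int q(t,\bar z)+\int q(t,0,\bar v_k-\bar v)+o(1).$$

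Assertion 3 applies to $\bar z_k-\bar z$ and yields

$$\int q(t,\bar z)+\kappa\limsup_k\|\bar v_k-\bar v\|^2\le0 .$$

By (JC), $\bar z=0$ and $\bar v_k\to0$ in $L^2$. Then also $\nabla\bar y_k\to0$ in $L^2$, contradicting $\gamma(\bar z_k)=1$.

(b) If the claim fails, we obtain $z_k$ as above, with $\Psi_k$ belonging to a $(1/k)$-modification $(\mu^k,b^k)$. On $\{\lambda_i\ge\tau\}$ and for large $k$ we have $\mu_i^k\ge\tau/2$, hence $b_i^k=0$. So the same argument gives $\lambda_iF_i'\bar z_k\to0$ and $\bar z\in\mathcal C^+$. We conclude as before, using (JC⁺) ∎

**Remark.** In part (a), continuity in $t$ serves only to derive (12). So (a) also holds for bounded measurable $u^0,p,\lambda,q$, with bounded and uniformly Lipschitz derivatives in (A), if (LH) is replaced by the following assumption. Near each $t_0\in\bar\Omega$, inequality (12) holds for a.e. $t$, with some $c,\kappa>0$ and some quadratic form $N$ which is nonnegative on rank-one matrices.

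We now compare Theorem 1 with [18, Theorem 2]. Let $\mathcal M(t,w)$ be the set of matrices $-M-\sum_i\lambda_i(t)f_{i,ww}(t,w)$, where $M$ is the $(w,w)$-block of an element of the generalized Hessian of $H(t,\cdot,\cdot)$ at $(w,p(t))$.

The regularity assumption (W) of [18] implies (A). Together with (LICQ) and (5), it makes $\lambda$ continuous [18, Assertion 5]. It also gives $\mathcal M$ a compact graph over a closed tube around $w^0$.

For symmetric matrix functions $Q^\alpha\in C^1(\bar\Omega)$, put

$$n_Q(t,z)=\sum_{\alpha=1}^m\Big\{\tfrac12y^\top Q^\alpha_{t_\alpha}y+y^\top Q^\alpha G'_\alpha z\Big\},$$

where $G_\alpha'z$ is the $\alpha$-th column of $G'z$. Since $H$ is affine in $p$, the matrix inequality [18, (30), (31)] gives, for all $t\in\bar\Omega$,

$$\tfrac12z^\top Mz>n_Q(t,z)\quad\text{if } M\in\mathcal M(t,w^0(t)),\ z\ne0,\ \lambda_iF_i'z=0\ \text{ for all }i. \tag{14}$$

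**Assertion 4.** *Under the hypotheses of [18, Theorem 2] there is a lower form satisfying (LH) and (JC⁺).*

**Proof.** There are $c,\kappa,\varepsilon>0$ such that

$$\tfrac12z^\top Mz\ge q(t,z):=\kappa|z|^2+n_Q(t,z)-c\sum_i\lambda_i^2(F_i'z)^2$$

for all $t$, all $z$ and all $M\in\mathcal M(t,w)$ with $|w-w^0(t)|\le\varepsilon$. Otherwise take $c=k$, $\kappa=\varepsilon=1/k$ and unit vectors $z_k$; a limit point contradicts (14).

By Taylor's formula for $C^{1,1}$ functions [10], $\Lambda(t,z)=\frac12z^\top Mz$ for some $M\in\mathcal M(t,w^0(t)+\vartheta z)$ with $0<\vartheta<1$. Thus $q$ is a lower form.

For the vectors in (LH), $q(t,0,v)=\kappa|v|^2$. For $z\in\mathcal C^+$, the function $n_Q(t,z)=\frac12\sum_\alpha(y^\top Q^\alpha y)_{t_\alpha}$ has integral zero. Hence $\int q(t,z)=\kappa\|z\|^2$ ∎

The piecewise smooth competitors of [18] are admissible here, with $\varphi=x^0$. Therefore Theorem 1 contains [18, Theorem 2].

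### 3.2. Necessity of the conditions

We introduce a nondegeneracy assumption.

**(ND)** Every $t_0\in\bar\Omega$ is a limit of points $t\in\bar\Omega$ at which $I^+(t)=I^+(t_0)$ and $I^0(t)\setminus I^+(t)$ has at most one element.

Constant sequences are allowed. So (ND) holds if at each point at most one active restriction has a zero multiplier, for instance if $l=1$.

**Theorem 2.** *Let $w^0$ be a continuous admissible pair satisfying (A), with a continuous multiplier, and let $q$ be exact.*

*(a) Weak stability implies (JC). Under (ND), $w^0$ is weakly stable if and only if (LH) and (JC) hold.*

*(b) Whether or not (ND) holds, (LH) and (JC⁺) are both satisfied if and only if, for some $\delta>0$, the pair $w^0$ is weakly stable in every $\delta$-modification.*

**Proof.** Sufficiency is Theorem 1.

(a) Assume (9). As $s\downarrow0$, the quotient $s^{-2}\{\Lambda(t,sz)+c|sA-G(t,sz)|^2+\Pi_c(t,sz)\}$ tends to

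$$\Theta(t,A,z)=q(t,z)+c|A-G'z|^2+c\sum_{i\in I^+(t)}(F_i'z)^2+c\sum_{i\in I^0(t)\setminus I^+(t)}(F_i'z)_-^2 .$$

It is dominated by $C(|A|^2+|z|^2)$. Hence $\int\Theta(t,\nabla y,z)\ge\kappa\gamma(z)$ for bounded $z\in X$, and by density for all $z\in X$. On $\mathcal C$ this gives (JC).

In the same way, (11) gives

$$\int_{K_0}\Theta(t,\nabla\psi,(0,v))\ge\kappa\int_{K_0}|v|^2 \tag{15}$$

for each fixed $t\in\bar\Omega$, all $\psi\in H^1_0(K_0)$ and all bounded $v$.

Suppose that $I^0(t)\setminus I^+(t)$ has at most one element. Let $a\in\mathbb R^n$, $0\ne\nu\in\mathbb R^m$ and $v_0\in\mathbb R^d$. We claim that

$$q(t,0,v_0)+c|a\otimes\nu-g_u(t)v_0|^2+c\sum_{i\in I^+(t)}(f_{i,u}(t)v_0)^2\ge\kappa|v_0|^2 . \tag{16}$$

Changing the sign of $(a,v_0)$ if necessary, we may assume $f_{i,u}(t)v_0\ge0$ for the exceptional index, if there is one.

Let $h$ be a periodic function equal to $1$ on a fraction $\tau$ of the period and to $-\tau/(1-\tau)$ on the rest. It has a periodic primitive $\tilde h$, and the mean of $h_-^2$ is $\tau$ times the mean of $h^2$. For a nonzero $\chi\in C_c^\infty(K_0)$ with $\chi\ge0$, insert

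$$\psi(\xi)=j^{-1}\chi(\xi)\,\tilde h(j\nu\cdot\xi)\,a,\qquad v(\xi)=\chi(\xi)\,h(j\nu\cdot\xi)\,v_0$$

into (15) and let $j\to\infty$. This gives (16) up to an error of at most $C\tau|v_0|^2$. Now let $\tau\to0$.

The constants in (16) do not depend on $t$. Under (ND), (16) therefore extends by continuity to every $t_0\in\bar\Omega$. This implies (LH).

(b) For $0<\delta'\le\delta$, use the modification $\mu_i=(\lambda_i-\delta')_+$, $b_i=(\delta'-\lambda_i)_+$. Its $i$-th restriction is active exactly on $\{\lambda_i\ge\delta'\}$. So its critical cone contains $\mathcal C^+$, and part (a) gives (JC⁺).

Given $t_0$, take $\delta'$ smaller than all positive $\lambda_i(t_0)$. At $t_0$, both index sets of the modified problem then equal $I^+(t_0)$. Thus (16) holds at $t_0$, which gives (LH) there ∎

**Remark.** Part (b) is analogous to the link between the strong second order condition and strong stability in finite dimensions [13].

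Bare minimality does not imply (LH). Take $m=2$, $n=d=1$, $g=(u,0)$, $r=-u^2$, $\varphi=0$ and no restrictions. Then zero is the only admissible pair, but (LH) fails for every multiplier.

### 3.3. Control variations of prescribed size

Fix $R>0$. Define the frozen control set and the Weierstrass function by

$$U_R(t)=\{v:|v|\le R,\ F_i(t,0,v)\ge0\text{ for all }i\},$$

$$E(t,v)=H(t,x^0,u^0,p)-H(t,x^0,u^0+v,p)=\Lambda(t,0,v)+\lambda\cdot F(t,0,v).$$

Our constrained quasiconvexity condition reads as follows.

**(Q$_R$)** There are $c_0,\kappa_0>0$ such that, for all $t_0\in\bar\Omega$, $\psi\in H^1_0(K_0,\mathbb R^n)$ and measurable $v:K_0\to U_R(t_0)$,

$$\int_{K_0}\big\{E(t_0,v)+c_0|\nabla\psi-G(t_0,0,v)|^2\big\}\ge\kappa_0\int_{K_0}|v|^2 .$$

By scaling, it then holds on every cube. We first use it on sets where the control variation is not small. Freezing on cubes and averaging over translations of the grid is also the method of [4] in the unconstrained case.

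**Assertion 5.** *Assume (Q$_R$) and let $0<\theta\le R$. There are $c,\varepsilon,C_\theta>0$ with the following property. If $z=(y,v)$ is measurable, with $|y|\le\varepsilon$ and $\theta\le|v|\le R$ on a measurable set $B\subset\Omega$, then for all $\psi\in H_0^1(\Omega,\mathbb R^n)$*

$$\int_B(\Lambda+\Pi_c)(t,z)\,dt\ge\frac{\kappa_0}{4}\int_B|v|^2dt-4c_0\|\nabla\psi-1_BG(\cdot,z)\|^2-C_\theta\|\psi\|^2 . \tag{17}$$

**Proof.** Fix $\eta>0$ and $t_0\in\bar\Omega$. Let $v\mapsto\hat v$ be a Borel selection of nearest points in the compact set $U_R(t_0)$, which contains $0$. Write $\hat G=G(t_0,0,\hat v)$. We claim that, for some $k$,

$$(\Lambda+\Pi_k)(t,z)\ge E(t_0,\hat v)-\eta|v|^2+4c_0|G(t,z)-\hat G|^2+\kappa_0|v-\hat v|^2 \tag{18}$$

whenever $|t-t_0|\le1/k$, $|y|\le1/k$ and $\theta\le|v|\le R$.

Otherwise there are violating points with $t_k\to t_0$, $y_k\to0$ and, along a subsequence, $v_k\to v_*$ with $|v_*|\ge\theta$. If $v_*\notin U_R(t_0)$, the left side tends to infinity by (7), while the right side stays bounded. If $v_*\in U_R(t_0)$, then $\hat v_k\to v_*$. By (7), the lower limit of the left side is at least $E(t_0,v_*)$, while the right side tends to $E(t_0,v_*)-\eta|v_*|^2$. Both cases are impossible, so (18) holds.

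Cover $\bar\Omega$ by finitely many of the open balls on which (18) holds. Let $c$ be the largest of the corresponding numbers $k$, and put $\varepsilon=\min\{\theta,1/c\}$. Choose a grid of cubes $K$ so small that each $K\cap\bar\Omega$ lies in one of these balls.

Let $0\le\chi\le1$ be smooth and periodic with respect to the grid. We require that $\chi$ vanish near the faces and equal $1$ outside a periodic set $\Sigma$ of density at most $\eta$. By averaging over translations, we can place the grid so that

$$\int_{B\cap\Sigma}|v|^2\le\eta\int_B|v|^2 .$$

Extend $\psi$ by zero. On each cube $K$ meeting $\Omega$, apply (Q$_R$) to $(\chi\psi,1_B\hat v)$, with $t_0$ the centre of the corresponding ball. We have

$$\nabla(\chi\psi)-1_B\hat G=\chi(\nabla\psi-1_BG)+\psi\otimes\nabla\chi-(1-\chi)1_BG+1_B(G-\hat G).$$

The square of this sum is at most four times the sum of the squares. On $B$ we have $|G|\le C|v|$, with $C$ independent of $\theta$ and $\eta$. Also $|\hat v|^2+|v-\hat v|^2\ge|v|^2/2$.

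Combining these facts with (18) and summing over the cubes gives (17), with $\kappa_0/2-C\eta$ in place of $\kappa_0/4$. It remains to choose $\eta$ small ∎

**Theorem 3.** *Let $\Omega$ be a Lipschitz domain, and let $w^0$ be a continuous admissible pair satisfying (A), with a continuous multiplier. Then $w^0$ is $R$-stable if and only if it is weakly stable and (Q$_R$) holds.*

*In particular, if (LH) and (JC) hold for some lower form and (Q$_R$) holds, there are $\varepsilon,\kappa>0$ such that (10) is valid for all admissible pairs with $\|x-x^0\|_\infty\le\varepsilon$ and $\|u-u^0\|_\infty\le R$.*

**Proof.** Condition (Q$_R$) is necessary by (11), since $\Pi_c(t_0,0,v)\le\lambda(t_0)\cdot F(t_0,0,v)$ on $U_R(t_0)$.

Conversely, assume (Q$_R$), and let $\Psi_{c_1}\ge\kappa_1\gamma$ on $\mathcal U(\varepsilon_1,\varepsilon_1)$. We may take $\varepsilon_1\le\min\{1,R,\varepsilon_0/2\}$. If $w^0$ is not $R$-stable, there are $z_k\in\mathcal U(1/k,R)$ with

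$$\Psi_k(z_k)<s_k^2/k,\qquad s_k^2=\gamma(z_k)>0 .$$

We drop the index $k$ from $z_k,y_k,v_k,s_k$ and write $G=G(\cdot,z)$. As in (13), we obtain, for large $k$,

$$\|\nabla y-G\|=o(s),\qquad s^2\le C(\|y\|^2+\|v\|^2). \tag{19}$$

In particular, $s$ is bounded.

*Step 1: $s\to0$.* Otherwise, since $y\to0$ uniformly, (19) gives $\|v\|\ge s_*>0$ along a subsequence. Apply (17) with $B=\{|v|>\theta\}$ and $\psi=y$. Outside $B$ we have $|\Lambda|+|G|^2\le C\theta^2$ for large $k$. Therefore

$$\Psi_k(z)\ge\kappa_0s_*^2/4-C\theta^2-o(1),$$

with $C$ independent of $\theta$. For small $\theta$ this contradicts $\Psi_k(z)<s^2/k\to0$.

*Step 2: separation of amplitudes.* Fix $\eta\in(0,1)$. Below, $e$ stands for any quantity bounded by $C\eta^{1/3}s^2+o(s^2)$, with $C$ independent of $\eta$ and $k$.

The sets $\{\varepsilon_1\eta^{j+1}<|v|\le\varepsilon_1\eta^j\}$, $0\le j<\lceil1/\eta\rceil$, are disjoint. On one of them the integral of $|v|^2$ is at most $\eta s^2$. Along a subsequence, its index $j$ does not depend on $k$. Put $\theta=\varepsilon_1\eta^j$ and

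$$B_1=\{|v|\le\eta\theta\},\qquad B_2=\{\eta\theta<|v|\le\theta\},\qquad B_3=\{|v|>\theta\},\qquad G^{(i)}=1_{B_i}G .$$

For large $k$ we have $|y|\le\eta\theta$. Hence

$$|G^{(1)}|\le C\eta\theta,\qquad \|G^{(2)}\|^2+\int_{B_2}\big(|\Lambda|+|v|^2\big)\le C\eta s^2,\qquad |B_3|\le s^2/\theta^2 . \tag{20}$$

Since $\|G\|\le Cs$, Hölder's inequality gives

$$\|G^{(1)}\|_{L^3}\le C(\eta\theta)^{1/3}s^{2/3},\qquad \|G^{(3)}\|_{L^{3/2}}\le C\theta^{-1/3}s^{4/3}.$$

Let $\mathbf P$ be the orthogonal projection of $L^2(\Omega,\mathbb R^{n\times m})$ onto $\nabla H^1_0$, and let $\mathbf P^\perp=I-\mathbf P$. On a bounded Lipschitz domain, $\Delta:W_0^{1,3}\to W^{-1,3}$ is an isomorphism [11, Theorem 0.5]. So $\mathbf P$ is bounded on $L^3$. By (19), $\|\mathbf P^\perp G\|=o(s)$. Consequently,

$$\|\mathbf P^\perp G^{(3)}\|^2=\big\langle\mathbf P^\perp(G-G^{(2)}-G^{(1)}),\,G^{(3)}\big\rangle\le o(s^2)+C\eta^{1/2}s^2+C\eta^{1/3}s^2\le e . \tag{21}$$

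This estimate takes the place of the decomposition lemma and the orthogonality principle of [6].

*Step 3: the large part.* Define $\psi\in H_0^1$ by $\nabla\psi=\mathbf PG^{(3)}$. The fields $G^{(3)}/s$ are bounded in $L^2$, and $|B_3|\to0$, so they tend weakly to zero. Rellich's theorem gives $\|\psi\|=o(s)$. By (17) and (21),

$$\int_{B_3}(\Lambda+\Pi_k)(t,z)\ge\frac{\kappa_0}4\int_{B_3}|v|^2-e . \tag{22}$$

*Step 4: the small part.* From

$$\nabla(y-\psi)-G^{(1)}=(\nabla y-G)+G^{(2)}+\mathbf P^\perp G^{(3)}$$

we get $\|\nabla(y-\psi)-G^{(1)}\|^2\le e$.

Let $\tilde y\in H_0^1$ be the componentwise truncation of $y-\psi$ at the level $\tau=\varepsilon_1/\sqrt n$. For large $k$ we have $|y|\le\tau/2$, so $|\tilde y-y|\le|\psi|$. The truncation acts only within $D=\{|\psi|\ge\tau/2\}$, and $|D|=o(s^2)$. Each row of $\nabla\tilde y$ either equals the corresponding row of $\nabla(y-\psi)$ or, at points of $D$, vanishes. As $G^{(1)}$ is bounded,

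$$\|\nabla\tilde y-G^{(1)}\|^2\le e .$$

Put $\tilde z=(\tilde y,1_{B_1}v)\in\mathcal U(\varepsilon_1,\varepsilon_1)$. On $B_1$, assumption (A) and (8) give, for $k\ge2c_1$,

$$|\Lambda(t,\tilde z)-\Lambda(t,z)|\le C(|z|+|\psi|)|\psi|,\qquad |G(t,\tilde z)-G(t,z)|\le C|\psi|,$$

$$\Pi_{c_1}(t,\tilde z)\le\Pi_k(t,z)+C|\psi|^2 .$$

Outside $B_1$, the quantity $|\Lambda|+|G|^2+\Pi_{c_1}$ at $\tilde z$ is at most $C|\tilde y|^2$. Moreover,

$$\int_{\Omega\setminus B_1}|\tilde y|^2\le\frac{2}{k^2}\,\frac{s^2}{(\eta\theta)^2}+2\|\psi\|^2=o(s^2).$$

Weak stability therefore yields

$$\kappa_1\Big(\|\nabla\tilde y\|^2+\int_{B_1}|v|^2\Big)\le\Psi_{c_1}(\tilde z)\le\int_{B_1}(\Lambda+\Pi_k)(t,z)+e . \tag{23}$$

*Step 5: conclusion.* By (20), (22) and (23),

$$\Psi_k(z)\ge\min\{\kappa_1,\kappa_0/4\}\big(\|\nabla\tilde y\|^2+\|v\|^2\big)-e .$$

By (19), Poincaré's inequality and $\|y-\tilde y\|=o(s)$,

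$$s^2\le C\big(\|\nabla\tilde y\|^2+\|v\|^2\big)+o(s^2).$$

Hence $1/k>\kappa_2-C\eta^{1/3}-o(1)$, where $\kappa_2>0$ does not depend on $\eta$. For small $\eta$ this is a contradiction.

The last statement of the theorem follows from Theorem 1 and Assertion 1 ∎

If the restrictions (3) force $|u-u^0|\le R$, Theorem 3 gives a strong local minimum. The next criterion helps to verify (Q$_R$). Its case $W=0$ is the strengthened maximum condition.

**Assertion 6.** *Let $W(t,\cdot)$ be quasiconvex at $0$, with $W(t,0)=0$. Suppose that, for some $a\ge1$ and uniformly in $t$,*

$$|W(t,A)-W(t,A')|\le C\big(|A|+|A'|+|A|^a+|A'|^a\big)|A-A'| .$$

*If there is $\kappa>0$ with $E(t,v)\ge W(t,G(t,0,v))+\kappa|v|^2$ for all $t\in\bar\Omega$ and $v\in U_R(t)$, then (Q$_R$) holds.*

**Proof.** Let $t_0,\psi,v$ be as in (Q$_R$), and put $\Gamma=G(t_0,0,v)$. Let $\nabla\tilde\psi$ be the orthogonal projection of $\Gamma$ onto gradients of $K_0$-periodic functions. Then $\|\Gamma-\nabla\tilde\psi\|\le\|\Gamma-\nabla\psi\|$. Since the Riesz transforms are bounded on $L^{2a}$,

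$$\int|\nabla\tilde\psi|^{2a}\le C\int|\Gamma|^{2a}\le C\|v\|^2 .$$

The quasiconvexity inequality extends to periodic test functions (see [5]), so $\int W(t_0,\nabla\tilde\psi)\ge0$. It follows that

$$\int W(t_0,\Gamma)\ge-C\|v\|\,\|\Gamma-\nabla\psi\| .$$

Young's inequality completes the proof ∎

### 3.4. Examples

**Example 1.** We give a smooth problem which satisfies (LICQ) and the hypotheses of Theorem 1, but has no Hamilton–Jacobi function. The obstruction is a two-valued map, an idea taken from Korda and Ríos-Zertuche [14].

Let $\Omega=\{1<|t|<2\}\subset\mathbb R^2$, with polar coordinates $(\varrho,\vartheta)$, and let $a(t)=(-t_2,t_1)/(2|t|^2)$. Let $\beta_1$ be the infimum of

$$\int_1^2h'^2\varrho\,d\varrho\Big/\int_1^2h^2\varrho\,d\varrho$$

over nonzero $h\in C_c^\infty(1,2)$, and put $\beta=\beta_1+1/32$. Take $x\in\mathbb C\cong\mathbb R^2$, $u=(U,\omega)\in\mathbb C^2\times\mathbb R$, $\varphi=0$ and

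$$r=|U-\mathrm i\,a\,x|^2-(\beta+1)|x|^2+\omega-\omega^2,\qquad g=U,\qquad f=\omega-|x|^2 .$$

At $w^0=0$ the restriction is active everywhere, (LICQ) holds, and $(p,\lambda)=(0,1)$ is a multiplier. The exact form is

$$q(t,y,U,\omega)=|U-\mathrm i\,a\,y|^2-\beta|y|^2-\omega^2 .$$

The linearized restriction is $\omega=0$, so (LH) holds. On $\mathcal C=\mathcal C^+$,

$$\int q=\int\Big\{|y_\varrho|^2+\varrho^{-2}\big|y_\vartheta-\tfrac{\mathrm i}2y\big|^2-\beta|y|^2\Big\}dt\ge\Big(\beta_1+\frac1{16}-\beta\Big)\|y\|^2=\frac{\|y\|^2}{32}.$$

Here we used Fourier series in $\vartheta$ and $\varrho\le2$. By Theorem 1, $w^0$ is a strict weak local minimum. By Assertion 6 with $W=0$ and Theorem 3, it is $R$-stable for every $R<1$.

Suppose now that a $C^1$ vector field $S(t,x)$ satisfies

$$\operatorname{div}_tS(t,x)+H(t,x,u,S_x(t,x))\le0$$

for all $t$ and all small $(x,u)$ with $f\ge0$, with equality at $(x,u)=0$. Then $\operatorname{div}_tS(t,0)=0$. Choose a real $h\in C_c^\infty(1,2)$ with $\int(h'^2-\beta h^2)\varrho\,d\varrho<0$. For small $s>0$ consider the two branches

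$$y_\pm=\pm s\,h(\varrho)\,e^{\mathrm i\vartheta/2},\qquad U_\pm=\nabla y_\pm,\qquad \omega=s^2h^2 .$$

The field $V(t)=S(t,y_+)+S(t,y_-)-2S(t,0)$ is single-valued, of class $C^1$ and compactly supported in $\Omega$. Adding the inequalities for the two branches gives

$$\operatorname{div}V\le2s^2(h'^2-\beta h^2)-2s^4h^4 .$$

The left side has integral zero and the right side has negative integral, a contradiction.

Thus no $S$ exists, quadratic or otherwise. Neither Theorem 2 of [18] nor the general criterion [18, Assertion 3] applies to this problem.

**Example 2.** Since no constraint qualification is needed, an equality may be written as two inequalities. Let $\Omega$ be a Lipschitz domain, $n=m$ and $g=u\in\mathbb R^{m\times m}$. Take

$$r=r_0(t,x)+\tfrac12|u|^2+h(T(u)),\qquad f_{1,2}=\pm(\det u-1).$$

Here $r_0$ and $h$ are smooth, $h$ is convex, and $T(u)$ is the vector of minors of $u$.

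Let $x^0\in C^1(\bar\Omega)$ be admissible, with $u^0=\nabla x^0$. Suppose that $p=r_u-\varpi\operatorname{cof}u^0$ satisfies $\operatorname{div}p=r_x$ for some pressure $\varpi\in C(\bar\Omega)$. With $\lambda_{1,2}=C\pm\varpi/2>0$ we obtain a multiplier, and (ND) holds.

Minors are affine along rank-one lines, which gives (LH) for the exact form $q$. On $U_R(t)$, convexity of $h$ gives $E(t,v)\ge\frac12|v|^2+W(t,v)$, where

$$W=h'(T(u^0))\cdot\big[T(u^0+v)-T(u^0)-T'(u^0)v\big]-\varpi\big[\det(u^0+v)-\det u^0-\operatorname{cof}u^0\cdot v\big].$$

This is a linear combination of minors of $v$ of order at least two. Assertion 6 therefore yields (Q$_R$) for every $R$.

By Theorems 1–3, the equilibrium is $R$-stable for every $R$ if and only if $\int q(t,y,\nabla y)\,dt>0$ for all nonzero $y\in H_0^1$ with $\operatorname{cof}\nabla x^0\cdot\nabla y=0$. No smallness of the pressure is required.
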